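# On the Existence of Penalized Outcome Weighted Learning Estimators with Negative Rewards and Normal Noise Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized outcome weighted learning (POWL) selects variables for a treatment rule by minimizing a reward-weighted hinge loss plus the SCAD penalty. The penalty is bounded and rewards can be negative, so the criterion may have no minimum. We ask how many irrelevant variables it takes for this to happen.

Suppose that there are $n$ patients, a fixed number of relevant covariates and $p$ jointly normal noise variables, where $p$ outgrows every power of $n$ and of the largest eigenvalue of the noise correlation matrix. We show that the number is $\{1+o(1)\}I_n/\log p+O(1)$ with probability tending to one, where $I_n$ is a statistic that does not involve the noise variables. The rewards are otherwise arbitrary, provided that one is negative. The proof rests on a theorem for reaching an arbitrary set with a sparse combination of normal vectors.

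We then evaluate $I_n$ under random sampling, moment conditions and a coercive oracle criterion. The critical number has order $n/\log p$ for rewards with finite variance and order $n^{2-2/\alpha}/\log p$ for a lower tail of index $\alpha\in(1,2)$, whenever these orders diverge. We identify both constants, the second of which is random.

**Keywords:** Existence of estimators; Penalization; Personalized medicine; Phase transition

## 1. Introduction

A treatment that helps one patient may do little for another, and clinical studies now record many covariates in the hope of explaining the difference. Most of them have no bearing on the choice of treatment. Methods for individualized treatment rules therefore need to tolerate a large number of irrelevant variables.

Several penalized methods have been designed for this purpose. Qian & Murphy (2011) and Lu et al. (2013) penalize regression criteria. Song et al. (2015) proposed POWL, which adds the SCAD penalty of Fan & Li (2001) to the weighted hinge loss of Zhao et al. (2012), and gave oracle properties in fixed dimension. The rewards in their simulation designs are conditionally normal and take both signs.

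Negative weights are known to destroy convexity. Later methods use a bounded loss (Zhou et al., 2017) or move the sign of the weight to the label (Chen et al., 2018; Liu et al., 2018); see Wang (2026) and Zhang et al. (2026) for recent developments. In POWL the problem goes beyond nonconvexity. A patient with a negative reward contributes a term that can tend to $-\infty$, and a bounded penalty cannot stop it. The remaining patients may hold this term in check, but each additional variable makes that harder. To our knowledge, the model size at which they fail has not been studied.

Existence thresholds are known for convex problems without variable selection (Cover, 1965; Candès & Sur, 2020). With selection, Greenshtein (2006) and Bickel et al. (2018) give settings in which models of size $o(n/\log p)$ cannot fit noise, and Xu et al. (2025) approximate the capacity of a sparse perceptron by the replica method. Montanari & Zhou (2022) give inner and outer bounds on the empirical distributions that dense projections of noise can reach. These results do not locate the threshold for a signed criterion. Here the target set is nonconvex, it must be hit exactly, and the threshold may be far below $n/\log p$.

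In this paper we give finite-sample bounds on the threshold for normal noise variables and any rewards that include a negative one. The bounds match when $p$ is superpolynomial in $n$ and the noise variables are not too strongly correlated. Their main ingredient is that, for such $p$, any set of standard normal measure $e^{-D}$ with $D<n$ can be nearly reached with about $1+D/\log p$ out of $p$ independent normal vectors.

The closest precedent for this ingredient is the successive encoder of Venkataramanan et al. (2014), whose target is a Euclidean ball. Our construction follows a conditioned Brownian motion, as in Föllmer (1985) and Lehec (2013). The idea of drawing diffusion increments from a random codebook comes from data compression (Theis et al., 2022; Ohayon et al., 2025). We add a choice of step lengths that uses nearly all of the $\log p$ units of information in each variable, for an arbitrary target.

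Section 2 defines the critical model size and Section 3 states the results. Section 4 examines the simulation designs of Song et al. (2015), and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Method

### 2.1. Penalized Outcome Weighted Learning

Patient $i$ has treatment $A_i\in\{-1,1\}$, reward $R_i$, relevant covariates $U_i\in\mathbb R^s$ and noise variables $Z_i\in\mathbb R^p$. Treatment 1 is assigned with probability $\pi\in(0,1)$. Put
$$W_i=\frac{R_i}{A_i\pi+(1-A_i)/2},\qquad \tilde U_i=(1,U_i')'.$$
Let $\mathbf U$ and $\mathbf Z$ be the matrices with rows $\tilde U_i'$ and $Z_i'$. For $\beta=(b',\theta')'$, the vector of decision scores is $y(\beta)=\mathbf Ub+\mathbf Z\theta$. POWL minimizes
$$Q_n(\beta)=\frac1n\sum_{i=1}^nW_i\{1-A_iy_i(\beta)\}_++\sum_{j=1}^{s+p}p_\lambda(|\beta_j|).\tag{1}$$
The intercept is not penalized. The SCAD penalty $p_\lambda(x)$ is continuous, nondecreasing and piecewise quadratic. It equals $\lambda x$ for $x\le\lambda$ and $(a+1)\lambda^2/2$ for $x\ge a\lambda$, where $a>2$ is fixed. We write $Q(\beta)$ for the expectation of the first term of (1).

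### 2.2. The Critical Model Size

Let $\mathcal U$ be the column space of $\mathbf U$, and define
$$F(y)=\sum_{i=1}^nW_i(-A_iy_i)_+,\qquad y\in\mathbb R^n.$$
This function is positively homogeneous, and $Q_n(\beta)-F\{y(\beta)\}/n$ is bounded in $\beta$. Restrict $\beta$ to a given set of variables. If $F\{y(\beta)\}<0$ for some such $\beta$, the infimum of $Q_n$ is $-\infty$. Otherwise $Q_n$ is bounded below. It then has a minimizer, because it is quadratic on each of finitely many polyhedra, and a quadratic bounded below on a polyhedron attains its infimum (Frank & Wolfe, 1956).

We define the *critical model size*
$$K_n=\min\{\|\theta\|_0:\ F(h+\mathbf Z\theta)<0\text{ for some }h\in\mathcal U\},$$
where $\|\theta\|_0$ counts nonzero entries. For every $\lambda$, POWL restricted to at most $k$ noise variables has a solution if and only if $k<K_n$. If relevant variables also count toward the limit, the threshold lies between $K_n$ and $K_n+s$.

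Let $G$ be a standard normal vector in $\mathbb R^n$, independent of the data, and let $P_G$ and $E_G$ refer to $G$ alone. The statistic that governs $K_n$ is
$$I_n=-\log\sup_{h\in\mathcal U}P_G\{F(h+G)<0\}.\tag{2}$$
It involves only a tail probability for a sum of independent variables, optimized over $s+1$ parameters.

## 3. Theoretical Results

The first result needs one condition.

- **A1** Given $\mathcal D_n=\{(A_i,R_i,U_i):i\le n\}$, the $Z_i$ are independent $N(\Gamma\tilde U_i,\Sigma)$, for some matrix $\Gamma$ and some correlation matrix $\Sigma$ with largest eigenvalue $\kappa$.

Thus the noise variables may be correlated with each other and with $U$. Rescaling them does not change $K_n$.

### Theorem 1

*There is an absolute constant $n_0$ with the following property. Suppose that $n\ge n_0$, A1 holds, $p\ge3\kappa n^{12}$, and at least one reward is negative. Then, with probability at least $1-2/n$ given $\mathcal D_n$,*
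$$\frac{I_n-(4s+6)\log n}{\log p+3\log n}\le K_n\le1+\frac{I_n+3}{\log p-\log(\kappa n^{12})}.$$
*If $\Sigma$ is the identity, $\kappa n^{12}$ may be replaced by $n^3$ in both places.*

We show in the Appendix that $I_n\le n\log2$. Hence, for fixed $s$ and $(\log p)^2\gg n\log(n\kappa)$, Theorem 1 confines $K_n$ to two consecutive integers determined by $\mathcal D_n$.

The upper bound comes from the next theorem, which assumes nothing about the shape of the target.

### Theorem 2

*Let $n\ge n_0$ and $N\ge3n^3$, and let $\xi_1,\dots,\xi_N$ be independent standard normal vectors in $\mathbb R^n$. Let $S\subset\mathbb R^n$ be a Borel set with $D_0=-\log P(G\in S)<n$. With probability at least $1-n^{-2}$, there is a $\theta\in\mathbb R^N$ such that*
$$\|\theta\|_2\le1,\qquad\|\theta\|_0\le1+\frac{D_0}{\log(N/n^3)},$$
*and $\sum_j\theta_j\xi_j$ is within $1/(2n)$ of a point of $S$ in the maximum norm.*

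To obtain limits we use three further conditions.

- **A2** The $(A_i,R_i,U_i)$ are i.i.d. from a fixed law, $A$ is independent of $U$, $E\|U\|^2<\infty$, and $E\{|R|(1+\|U\|)\}<\infty$.
- **A3** $E\{W(-Ab'\tilde U)_+\}>0$ for every $b\ne0$.
- **A4** $\log(n\kappa)=o(\log p)$.

Condition A3 says that the oracle criterion $Q(b,0)$ tends to infinity with $\|b\|$. It holds if $E(R\mid A,U)>0$ and $E(\tilde U\tilde U')$ is nonsingular, in which case $Q$ is also convex.

For fixed $s$, under A1 and A4 and given a negative reward, Theorem 1 shows that with probability tending to one
$$K_n\log p=I_n+O\left\{\log p+I_n\frac{\log(n\kappa)}{\log p}\right\}.\tag{3}$$

Let $g$ be an independent $N(0,1)$ variable, with density $\varphi$ and distribution function $\Phi$. Define
$$\chi(x,w)=-\log Ee^{-w(g-x)_+}=-\log\{\Phi(x)+e^{wx+w^2/2}\Phi(-x-w)\},$$
$$\Lambda(b,t)=E\chi(Ab'\tilde U,tW),\qquad\gamma=\inf_b\sup_{t\ge0}\Lambda(b,t),$$
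$$\rho(b)=E\{W(g-Ab'\tilde U)_+\},\qquad\rho_*=\inf_b\rho(b).$$
Also let $V_n=\sum_{i:R_i<0}W_i^2$ and $H(\pi)=-\pi\log\pi-(1-\pi)\log(1-\pi)$.

### Theorem 3

*Assume A1–A4.*

*(a) If $0<E\{R^21(R<0)\}<\infty$ and $\log p=o(n)$, then $0<\gamma<H(\pi)$ and*
$$\frac{K_n\log p}{n}\to_p\gamma.$$

*(b) Suppose that $P(W<-x)\sim c_0x^{-\alpha}$ as $x\to\infty$, with $c_0>0$ and $1<\alpha<2$, and that $\log p=o(n^{2-2/\alpha})$. Then $\rho_*>0$ and*
$$K_n=\{1+o_p(1)\}\frac{n^2\rho_*^2}{2V_n\log p},\qquad
\frac{K_n\log p}{n^{2-2/\alpha}}\to_d\frac{\rho_*^2}{2c_0^{2/\alpha}\sum_{j\ge1}T_j^{-2/\alpha}},$$
*where $T_1<T_2<\cdots$ are the arrival times of a unit-rate Poisson process.*

In case (b), a model size of $o(n/\log p)$ does not guarantee existence, even when the population criterion is convex.

Without negative rewards, $K_n=\infty$. The next theorem describes the effect of a few negative rewards, possibly only one.

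### Theorem 4

*Let the $(A_i,U_i)$ be i.i.d. from a fixed law, with $A$ independent of $U$, $U$ bounded and $E(\tilde U\tilde U')$ nonsingular. Let the $|R_i|$ lie between two positive constants, and let exactly $m_n$ rewards be negative, where $1\le m_n=o(n)$. Put*
$$a_n=\varphi\{\Phi^{-1}(\pi)\}\sum_{i:R_i>0}R_i^{-1},\qquad r_n=a_n^{2/3}V_n^{1/3}\asymp n^{2/3}m_n^{1/3}.$$
*Then*
$$I_n=nH(\pi)-\{3/2+o_p(1)\}r_n.$$
*The same expansion holds for $K_n\log p$ if A1 holds, $\kappa$ is at most polynomial in $n$, and $\log p\asymp n^\nu$ with $1/3<\nu<2/3$.*

For example, take $\pi=1/2$, with one reward equal to $-1$ and all others equal to 1. The correction to $n\log2$ is then asymptotic to $1.5\{2\varphi(0)n\}^{2/3}\approx1.29\,n^{2/3}$.

Finally, when rewards have finite variance, a limit on the model size that secures existence also secures consistency.

### Theorem 5

*Assume the conditions of Theorem 3(a), with $ER^2<\infty$, $\Gamma=0$ and $\kappa$ bounded. Let $\lambda_n\to0$ and $n\lambda_n^2/\log p\to\infty$. Minimize (1) over rules with at most $k_n$ variables, where $k_n\log p/n\to\gamma'>0$.*

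*(a) If $\gamma'>\gamma$, the infimum is $-\infty$ with probability tending to one.*

*(b) If $\gamma'<\gamma$, a global minimizer exists with probability tending to one, and any such minimizer satisfies $Q(\hat\beta)-\inf_\beta Q(\beta)\to_p0$. If $Q(b,0)$ has a unique minimizer $b^0$, then also $\hat b\to_pb^0$ and $\hat\theta'\Sigma\hat\theta\to_p0$.*

## 4. The Simulation Designs of Song et al.

These designs use 50 independent uniform covariates on $[-1,1]$. The reward is normal with mean $m(X)+A\Delta(X)$, where $m(X)=1+2X_1+X_2+0.5X_3$. Condition A1 does not hold, but the existence criterion of Section 2.2 applies.

At $n=30$ the design matrix has full row rank almost surely, so every score vector is attainable. In either scenario, one negative reward therefore makes (1) unbounded below for every $\lambda$.

In the second scenario, $\Delta=X_1+X_2+X_3-X_4+X_5-X_6$. By the symmetry $X\mapsto-X$,
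$$E\{W(-A\Delta)_+\}=E(m|\Delta|)-E\Delta^2=E|\Delta|-2\le\sqrt2-2<0.$$
Thus A3 fails, and even the population criterion has no minimizer. These statements concern (1) with untransformed rewards. We do not know how negative rewards were handled in the reported computations, and we draw no conclusion about those numbers.

## 5. Discussion

Shifting the rewards, or moving their signs to the labels, restores existence but changes the criterion. For the criterion as written, with many normal noise variables, the model size that can be allowed is determined by the single statistic $I_n$.

Two restrictions remain. The proofs use normality of the noise variables. Also, the bounds of Theorem 1 match only for superpolynomial $p$. When $p$ is a sufficiently large fixed power of $n$, their denominators differ by a constant factor. We have not determined the sharp constant in that case, and we have not optimized $n_0$ or the powers of $n$.

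## Appendix: Proofs

Throughout, $n$ is sufficiently large. In the proofs of Theorems 1 and 2, this means larger than an absolute constant.

### Preliminaries

If $f$ is $L$-Lipschitz in the Euclidean norm, then for all real $t$
$$E\exp[t\{f(G)-Ef(G)\}]\le e^{t^2L^2/2}\tag{4}$$
(Boucheron et al., 2013, Theorem 5.5). In particular, $\operatorname{var}f(G)\le L^2$. The first lemma is the normal case of the Harnack inequality of Wang (1997).

**Lemma 1.** *If $S$ has positive measure, then $y\mapsto\{-\log P(y+\sqrt tG\in S)\}^{1/2}$ is $(2t)^{-1/2}$-Lipschitz.*

*Proof.* By scaling, take $t=1$. Let $D$ and $D'$ be the negative log probabilities at $y$ and $y+v$, and put $w=\|v\|_2/\sqrt2$. Hölder's inequality, applied to the likelihood ratio $e^{v'G-w^2}$, gives
$$D'\ge(1-1/r)D-(r-1)w^2\qquad(r>1).$$
If $\sqrt D>w>0$, the choice $r=\sqrt D/w$ gives $\sqrt{D'}\ge\sqrt D-w$. Otherwise this inequality is trivial. Interchanging the two points completes the proof. ∎

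Set $\omega_i=A_i$ if $W_i\ge0$ and $\omega_i=-A_i$ otherwise. The $i$th term of $F$ is nonincreasing in $\omega_iy_i$. Hence
$$F(\tilde y+\epsilon\omega)\le F(y)\quad\text{whenever }\|\tilde y-y\|_\infty\le\epsilon.\tag{5}$$
If some reward is negative, then $F<0$ on the orthant $\{y:\omega_iy_i>0\text{ for all }i\}$. Taking $h=0$ in (2) gives $I_n\le n\log2$.

### Proof of Theorem 2

Put $q(t,y)=P(y+\sqrt tG\in S)$ and $\ell=\log(N/n^3)\ge1$. Let $t_j=(1+1/n)^{-j}$, and let $T\le5n\log n$ be the first index with $t_T\le n^{-4}$.

A *state* is a pair $(j,y)$ with $0\le j\le T$, and its *deficit* is $-\log q(t_j,y)\ge0$. Call a state *final* if $j=T$ and $q(t_T,y)\ge e^{-n}/4$. We have
$$P(\|G\|_\infty>2\sqrt n)\le2ne^{-2n}<e^{-n}/4.$$
So in a final state, $y$ is within $2\sqrt{nt_T}\le1/(2n)$ of a point of $S$ in the maximum norm.

**Claim.** *Let $(j,y)$ be a nonfinal state with deficit $D\le n$. There is a nonrandom $j'\in(j,T]$ such that, with probability at least $e^{-\ell-4}/(4T)$, the state $(j',\,y+\sqrt{t_j-t_{j'}}\,G)$ is final or has deficit at most $D-\ell$.*

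To prove the claim, note first that $j<T$, since otherwise the state would be final. Let $B$ be Brownian motion in $\mathbb R^n$, and set
$$M_u=q(t_j-u,y+B_u),\qquad0\le u\le\bar u=t_j-t_T.$$
This is a continuous martingale in $(0,1]$ with $M_0=e^{-D}$. Let $\tau$ be its first hitting time of the level $x=e^{-D+\ell+4}$, and let $\mathcal E=\{\tau\le\bar u\}$. Optional stopping gives
$$e^{-D}=xP(\mathcal E)+E(M_{\bar u};\mathcal E^c).$$

Suppose that the last term is at least $e^{-D}/2$. Since $M_{\bar u}<x$ on $\mathcal E^c$,
$$e^{-D}/2\le e^{-D}/4+xP(M_{\bar u}\ge e^{-D}/4).$$
The choice $j'=T$ then gives a final state with probability at least $e^{-\ell-4}/4$.

In the remaining case $P(\mathcal E)\ge e^{-\ell-4}/2$, and in particular $x\le1$. On $\mathcal E$, let $i\in(j,T]$ be the smallest index with $t_i\le t_j-\tau$. Then $0\le t_j-\tau-t_i\le t_i/n$.

Condition on the path up to $\tau$. By the strong Markov property and Lemma 1, $M_{t_j-t_i}$ is distributed as $e^{-f(G)^2}$, where $f\ge0$ is $(2n)^{-1/2}$-Lipschitz and $Ee^{-f(G)^2}=x$. Put $\mu=Ef(G)$. From $f^2\ge\mu^2+2\mu(f-\mu)$ and (4),
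$$x\le\exp\{-\mu^2(1-1/n)\}.$$
Since $\log(1/x)\le n-5$, it follows that $\mu^2\le\log(1/x)+1\le n$. By Chebyshev's inequality, $f(G)\le\mu+n^{-1/2}$ with probability at least $1/2$. On that event,
$$f(G)^2\le\log(1/x)+4=D-\ell.$$

Thus, with unconditional probability at least $e^{-\ell-4}/4$, some $i\in(j,T]$ has $M_{t_j-t_i}\ge e^{-D+\ell}$. There are at most $T$ such indices, so one fixed index has this property with probability at least $e^{-\ell-4}/(4T)$. The claim is proved.

Now form $n$ disjoint blocks of $\lfloor N/n\rfloor$ of the vectors $\xi_j$, and start from the state $(0,0)$, whose deficit is $D_0$. At a nonfinal state, take the smallest $j'$ supplied by the claim. Search the next unused block for a vector that, used in place of $G$, gives one of the two outcomes, and move to the resulting state. The block is independent of the current state, so the search fails with conditional probability at most
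$$\exp\left(-\frac N{2n}\cdot\frac{e^{-\ell-4}}{4T}\right)=\exp\left(-\frac{n^2}{8e^4T}\right)\le n^{-3}.$$

Deficits are nonnegative. If no search fails, a final state is therefore reached within $\lfloor D_0/\ell\rfloor+1\le n$ steps. Each step uses one new vector, and the squared coefficients sum to $1-t_T$. ∎

### Proof of Theorem 1

Subtracting $\Gamma\tilde U_i$ from $Z_i$ changes each column of $\mathbf Z$ by an element of $\mathcal U$. We may therefore take $\Gamma=0$.

**Upper bound.** Choose $h\in\mathcal U$ with $-\log P_G\{F(h+G)<0\}\le I_n+1$, and let
$$S=\{v:F(h+v-\omega/n)<0\}.$$
By Lemma 1,
$$-\log P(G\in S)\le\{\sqrt{I_n+1}+(2n)^{-1/2}\}^2\le I_n+3<n.$$
By (5), $F(h+v)<0$ for every $v$ within $1/n$ of a point of $S$ in the maximum norm. If $\Sigma$ is the identity, Theorem 2 with $N=p$ now gives the bound.

For general $\Sigma$ we use the restricted invertibility theorem of Spielman & Srivastava (2012). For $0<\epsilon<1$, it provides a principal submatrix $\Sigma_J$ of order $N\ge\lfloor\epsilon^2p/\kappa\rfloor$ whose smallest eigenvalue is at least $(1-\epsilon)^2$. Take $\epsilon=n^{-4}$, so that $N\ge p/(\kappa n^9)\ge3n^3$.

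The columns of $\mathbf Z_J/(1-\epsilon)$ can be represented as $\xi_j+\zeta_j$. Here the $\xi_j$ are independent standard normal vectors. The $\zeta_j$ are centered, jointly normal and independent of the $\xi_j$, and their entries have variance $(1-\epsilon)^{-2}-1\le3n^{-4}$.

Apply Theorem 2 to the $\xi_j$. The resulting $\theta$ is independent of the $\zeta_j$ and has $\|\theta\|_1\le\sqrt n$. Given $\theta$, each entry of $\sum_j\theta_j\zeta_j$ is normal with variance at most $3n^{-3}$. Hence $\|\sum_j\theta_j\zeta_j\|_\infty\le1/(2n)$, except with probability $2ne^{-n/24}$. The upper bound therefore holds with probability at least $1-1/n$.

**Lower bound.** We prove a slightly stronger statement for later use. For $c\ge0$, define $I_n(c)\le I_n$ by replacing "$<0$" with "$<c$" in (2).

**Lemma 2.** *Assume A1 with $\Gamma=0$, at least one negative reward, and $1\le k\le\min(n,p)$. Given $\mathcal D_n$, the probability that $F(h+\mathbf Z\theta)<c$ for some $h\in\mathcal U$ and some $\theta$ with $\|\theta\|_0\le k$ and $\theta'\Sigma\theta=1$ is at most*
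$$n^{4s+5}(n^3p)^ke^{-I_n(c)}.$$

*Proof.* Fix one of the at most $p^k$ supports of size $k$. The vectors $\mathbf Z\theta$ on this support can be represented as $\mathbf Gu$, where $\mathbf G$ is an $n\times k$ standard normal matrix and $\|u\|_2=1$.

Except with probability $2n^2e^{-2n}\le e^{-I_n(c)}$, all entries of $\mathbf G$ are at most $2\sqrt n$ in absolute value, so its rows have norm at most $2n$. We work on this event. Take a $1/(2n^2)$-net of the unit sphere with at most $(1+4n^2)^k\le n^{3k}$ points. Every $u$ has a net point $\tilde u$ with $\|\mathbf Gu-\mathbf G\tilde u\|_\infty\le1/n$.

The space $\mathcal U$ is unbounded and needs a different argument. Let $\bar h$ be $h$ with its coordinates clipped to $[-3n,3n]$, and put $r(h)=F(h)-F(\bar h)$. Each term of $F$ is linear on both half-lines, so
$$F(h+v)=F(\bar h+v)+r(h)\quad\text{for }\|v\|_\infty\le3n.\tag{6}$$
Classify $h\in\mathcal U$ by the indicators $1(h_i\le j/n)$, for $i\le n$ and integers $|j|\le3n^2$. These are $n(6n^2+1)$ affine inequalities in at most $s+1$ dimensions. The number of classes is therefore at most $\{n(6n^2+1)+1\}^{s+1}\le n^{4s+4}$. Within a class, the clipped vectors differ by at most $1/n$ in each coordinate.

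In each class, fix a sequence $h^{(m)}$ along which $r$ tends to its infimum over the class. Suppose that $F(h+\mathbf Gu)<c$ for some $h$ in the class. By (5) and (6),
$$F(h^{(m)}+\mathbf G\tilde u+2\omega/n)\le F(h+\mathbf Gu)+r(h^{(m)})-r(h)<c$$
for all large $m$. For a fixed class and net point, $\mathbf G\tilde u$ is standard normal. By Fatou's lemma and Lemma 1, the probability that the left side is eventually below $c$ is at most
$$\exp\left[-\left\{\sqrt{I_n(c)}-\sqrt{2/n}\right\}_+^2\right]\le e^{3-I_n(c)},$$
where we used $I_n(c)\le n\log2$. Summing over classes, net points and supports proves the lemma. ∎

If $F(h)<0$ for some $h\in\mathcal U$, scaling $h$ shows that $I_n=0$, and the lower bound is trivial. Otherwise $K_n\ge1$, and almost surely any $\theta$ in the definition of $K_n$ can be rescaled to satisfy $\theta'\Sigma\theta=1$. Let $k$ be the integer part of the claimed lower bound. If $k<1$ there is nothing to prove. If $k\ge1$, Lemma 2 with $c=0$ gives $P(K_n\le k\mid\mathcal D_n)\le1/n$. ∎

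### Two tools for evaluating $I_n$

The first is a standard converse to Chernoff's bound.

**Lemma 3.** *Let $L_n(t)=-\log Ee^{-tY_n}$ be finite for $t>0$. Suppose that $r_n\to\infty$, $\tau_n>0$ and $\{L_n(x\tau_n)-c_n\}/r_n\to\psi(x)$ for every $x>0$. Suppose also that $\psi$ is differentiable and strictly concave, with maximizer $x_*>0$. Then*
$$-\log P(Y_n<0)\le c_n+r_n\{\psi(x_*)+o(1)\}.$$

*Proof.* For $0<t_1<t_2<t_3$, split $Ee^{-t_2Y_n}$ according to the sign of $Y_n$ and use Hölder's inequality:
$$e^{-L_n(t_2)}\le e^{-L_n(t_1)}+e^{-L_n(t_3)t_2/t_3}P(Y_n<0)^{1-t_2/t_3}.$$
Take $t_j=x_j\tau_n$ with $x_*=x_1<x_2<x_3$. Eventually $L_n(t_1)\ge L_n(t_2)+\log2$, and then
$$-\log P(Y_n<0)\le L_n(t_2)+\frac{x_2\{L_n(t_2)-L_n(t_3)\}+x_3\log2}{x_3-x_2}.$$
Center and scale, and let $n\to\infty$, then $x_3\downarrow x_2$, then $x_2\downarrow x_*$. ∎

Only three values of $x$ are used at a time. The lemma therefore also applies given $\mathcal D_n$, with convergence in probability. We use it with $Y_n=F(\mathbf Ub+G)$, for which $L_n(t)$ equals
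$$\Lambda_n(b,t)=\sum_i\chi(A_ib'\tilde U_i,tW_i).$$

For the second tool, let $F^M\le F$ be defined with the weights $W_i\wedge M$, where $0<M\le\infty$. By (4),
$$-\log P_G\{F(h+G)<c\}\ge\frac{\{E_GF^M(h+G)-c\}_+^2}{2\sum_i(W_i\wedge M)^2}.\tag{7}$$

### Proof of Theorem 3

Let $e_0$ be the unit vector for the intercept. By A3 and homogeneity, $E\{W(-Ab'\tilde U)_+\}\ge c_1\|b\|$ for some $c_1>0$. Absorbing the normal variable into the intercept gives
$$\rho(b)\ge c_1E\|b+ge_0\|\ge c_2(1+\|b\|)$$
for some $c_2>0$. Thus $\rho_*$ is positive and is attained at some $b_*$.

The function $(b,\sigma)\mapsto(W\wedge M)E_g(\sigma g-Ab'\tilde U)_+$ is continuous and positively homogeneous. On the unit sphere it has an integrable envelope that does not depend on $M$. By the uniform law of large numbers and dominated convergence, for each $\epsilon>0$ there is a finite $M$ such that, with probability tending to one,
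$$E_GF^M(\mathbf Ub+G)\ge(1-\epsilon)n\rho(b)\quad\text{for all }b.\tag{8}$$

**(a)** Jensen's inequality gives $\chi(x,w)\le wE(g-x)_+$. Also $\chi\ge0$ for $w\ge0$, and $\chi(x,w)\ge wE(g-x)_+-w^2/2$ for $w<0$ by (4). Hence $\Lambda(b,t)$ is finite for $t\ge0$.

As a function of $t$, $\Lambda(b,t)$ vanishes at zero and is strictly concave. By monotone convergence of difference quotients, it is differentiable on $(0,\infty)$ and has right derivative $\rho(b)>0$ at zero. It tends to $-\infty$ as $t\to\infty$: use the Jensen bound for negative weights and the bound $\chi(x,w)<-\log\Phi(x)$ for the others. Its maximum is therefore attained at a positive $t$. The last strict inequality, with $b=\Phi^{-1}(\pi)e_0$, gives $\gamma<H(\pi)$.

For fixed $b$ and $t$, we have $\Lambda_n(b,t)/n\to_p\Lambda(b,t)$. Lemma 3, applied at a nearly optimal $b$, gives $I_n/n\le\gamma+o_p(1)$. On the other hand, (7) and (8) bound $I_n/n$ away from zero. Thus $\gamma>0$.

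For the matching lower bound, we show that for every $\gamma''<\gamma$ there is a $\delta>0$ with
$$P\{I_n(\delta n)\ge\gamma''n\}\to1.\tag{9}$$
By (7) and (8), there is a constant $B$ such that, with probability tending to one, $-\log P_G\{F(\mathbf Ub+G)<n\}\ge n$ whenever $\|b\|>B$.

For each $b$ with $\|b\|\le B$, choose $t_b$ such that $\Lambda(b,t_b)\ge\gamma$. The function $\Lambda_n(\cdot,t)$ is Lipschitz with constant $t\sum_i|W_i|\|\tilde U_i\|$. By compactness and the law of large numbers, there is a finite set $\mathcal T$ such that, with probability tending to one,
$$\inf_{\|b\|\le B}\max_{t\in\mathcal T}\Lambda_n(b,t)\ge n(\gamma+\gamma'')/2.$$
Chernoff's bound is $P_G\{F(\mathbf Ub+G)<\delta n\}\le e^{t\delta n-\Lambda_n(b,t)}$, which gives (9) for small $\delta$. Therefore $I_n/n\to_p\gamma$, and (3) proves (a).

**(b)** For fixed $m$, let $J$ index the $m$ most negative weights, and put $V_{n,m}=\sum_{i\in J}W_i^2$. The variable $W^21(W<0)$ has a tail of index $\alpha/2<1$. By LePage et al. (1981),
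$$(c_0n)^{-2/\alpha}(V_{n,m},V_n)\to_d\Big(\sum_{j\le m}T_j^{-2/\alpha},\ \sum_{j\ge1}T_j^{-2/\alpha}\Big).\tag{10}$$
In particular $V_n/n\to_p\infty$, so $\sum_i(W_i\wedge M)^2=V_n\{1+o_p(1)\}$ for finite $M$. Now (7) and (8) give
$$I_n\ge\{1-o_p(1)\}\frac{n^2\rho_*^2}{2V_n}.$$

For the reverse inequality, take $h=\mathbf Ub_*$. Unconditionally, the terms of $F(h+G)$ are i.i.d. and integrable with mean $\rho_*$, so their largest absolute value is $o_p(n)$. With probability tending to one, the terms outside $J$ therefore sum to at most $n(\rho_*+\epsilon)$ with $P_G$-probability at least $1/2$.

Given the data, the terms in $J$ are independent of the others. Their weights are negative, so their sum is at most $-\sum_{i\in J}W_iA_i(h_i+G_i)$. This variable is normal with mean $o_p(n)$ and variance $V_{n,m}=o_p(n^2)$. Hence, with probability tending to one,
$$I_n\le\log2-\log\Phi\left\{-\frac{n(\rho_*+2\epsilon)}{\sqrt{V_{n,m}}}\right\}=\{1+o_p(1)\}\frac{n^2(\rho_*+2\epsilon)^2}{2V_{n,m}}.$$
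Let $\epsilon\downarrow0$ and $m\to\infty$, using (10). This gives $2I_nV_n/n^2\to_p\rho_*^2$. Equations (3) and (10) complete the proof. ∎

### Proof of Theorem 4

The uniform law of large numbers gives $\sum_i(-A_ib'\tilde U_i)_+\ge cn\|b\|$ for all $b$ and some $c>0$, with probability tending to one. The weights are bounded away from zero and infinity in absolute value, and only $o(n)$ are negative. Hence $E_GF(\mathbf Ub+G)\ge c'n\|b\|$ for $\|b\|\ge1$ and some $c'>0$. By (7) and $I_n\le n\log2$, the supremum in (2) may be restricted to $b$ in a fixed ball, which we take to contain $b_\pi=\Phi^{-1}(\pi)e_0$.

Uniformly for bounded $x$,
$$\chi(x,w)=-\log\Phi(x)-\frac{\varphi(x)}{w\Phi(x)}+O(w^{-2})\quad(w\to\infty),$$
$$\chi(x,w)=-w^2/2+O(|w|)\quad(w\to-\infty).$$
Set $\tau_n=(a_n/V_n)^{1/3}\to\infty$, so that $r_n=a_n/\tau_n=V_n\tau_n^2$. Note that $W_i\Phi(A_ib_\pi'\tilde U_i)=R_i$. For fixed $x>0$, summing the expansions gives, uniformly on the ball,
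$$\Lambda_n(b,x\tau_n)=D_n(b)-r_n(1/x+x^2/2)+O(r_n\|b-b_\pi\|)+o(r_n),\tag{11}$$
where $D_n(b)=-\sum_i\log\Phi(A_ib'\tilde U_i)$. The last remainder collects terms of order $n\tau_n^{-2}+m_n\tau_n$.

The function $D_n$ is a probit negative log likelihood. By randomization, the probit model is correct at $b_\pi$. Thus $D_n(b_\pi)=nH(\pi)+O_p(\sqrt n)$, and the gradient there is $O_p(\sqrt n)$. With probability tending to one, the smallest eigenvalue of the Hessian is at least $2c''n$ throughout the ball, for some $c''>0$.

Since $\sqrt n\ll r_n\ll n$, (11) with $x=1$ gives, uniformly on the ball,
$$\Lambda_n(b,\tau_n)\ge nH(\pi)-\tfrac32r_n+c''n\|b-b_\pi\|^2-O_p(r_n)\|b-b_\pi\|-o_p(r_n).$$
The two terms involving $b$ sum to at least $-O_p(r_n^2/n)=-o_p(r_n)$. Chernoff's bound now gives the lower bound on $I_n$.

For the upper bound, apply Lemma 3 at $b=b_\pi$, with $c_n=nH(\pi)$ and $\psi(x)=-1/x-x^2/2$. The maximum of $\psi$ is $-3/2$.

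Under the additional conditions, the error in (3) is $O(n^\nu+n^{1-\nu}\log n)=o(r_n)$. ∎

### Proof of Theorem 5

Part (a) follows from Theorem 3(a), since $k_n\ge K_n+s$ with probability tending to one.

For (b), write $\sigma(\theta)=(\theta'\Sigma\theta)^{1/2}$, and let $c$ and $C$ denote positive constants that may change from line to line. The following inequalities hold with probability tending to one, simultaneously for all feasible $\beta$.

First, Lemma 2, (9) with $\gamma''\in(\gamma',\gamma)$, and homogeneity give $F\{y(\beta)\}\ge\delta n\sigma(\theta)$ whenever $\sigma(\theta)>0$.

Second, an $n\times k_n$ standard normal matrix has operator norm above $4\sqrt n$ with probability at most $e^{-2n}$, and $p^{k_n}\le e^n$. Hence $\|\mathbf Z\theta\|_2\le4\sqrt n\,\sigma(\theta)$. With A3, the uniform law of large numbers and the Cauchy–Schwarz inequality, this gives $F\{y(\beta)\}/n\ge c\|b\|-C\sigma(\theta)$.

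Combining the two bounds,
$$F\{y(\beta)\}/n\ge c\{\|b\|+\sigma(\theta)\}.$$
A minimizer therefore exists. Since $Q_n(\hat\beta)\le Q_n(0)$ and $|(1-x)_+-(-x)_+|\le1$, every minimizer lies in
$$\Theta_n=\Big\{\beta:\ \|b\|+\sigma(\theta)\le C,\ \sum_jp_{\lambda_n}(|\theta_j|)\le C\Big\}.$$

For $\beta\in\Theta_n$, split $\theta=\theta^{(1)}+\theta^{(2)}$, where $\theta^{(1)}$ contains the entries of absolute value at most $\lambda_n$. Then
$$\|\theta^{(1)}\|_1\le C/\lambda_n,\qquad\|\theta^{(1)}\|_2^2\le C,\qquad\|\theta^{(2)}\|_0\le C/\lambda_n^2.$$
Because $\kappa$ is bounded, $\sigma(\theta^{(2)})\le C$ as well. For $\zeta\sim N(0,\Sigma)$, bound $|\zeta'\theta^{(1)}|$ using $\|\zeta\|_\infty$, and bound $|\zeta'\theta^{(2)}|$ by a union bound over supports. This gives
$$E\sup_{\Theta_n}|\zeta'\theta|\le C\sqrt{\log p}/\lambda_n.$$

Let $\varepsilon_i$ be independent random signs. By symmetrization and contraction, the expected supremum over $\Theta_n$ of the absolute difference between the first term of (1) and $Q$ is at most
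$$o(1)+4E\sup_{\Theta_n}\Big|\frac1n\sum_i\varepsilon_iW_i(b'\tilde U_i+\theta'Z_i)\Big|\le o(1)+C\sqrt{\frac{\log p}{n\lambda_n^2}}\to0.$$
Here the terms in $\tilde U_i$ are handled by the $L^1$ law of large numbers, and $\sum_i\varepsilon_iW_iZ_i$ is conditionally distributed as $(\sum_iW_i^2)^{1/2}\zeta$.

By A3, $Q(b,0)$ has a minimizer $b^0$. The point $(b^0,0)$ is eventually feasible, and its penalty tends to zero. Hence
$$Q(\hat\beta)\le Q_n(\hat\beta)+o_p(1)\le Q_n(b^0,0)+o_p(1)=Q(b^0,0)+o_p(1).$$
Finally,
$$Q(b,\theta)=E\,Q\{b+\sigma(\theta)ge_0,0\}\ge Q(b^0,0),$$
so $Q(b^0,0)=\inf Q$. The middle expression is a fixed continuous function of $(b,\sigma)$. If $b^0$ is unique, the only minimizer of this function is $(b^0,0)$. Since $\{\hat b,\sigma(\hat\theta)\}$ stays in a compact set, it converges to that point in probability. ∎
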